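# Deciding Whether the ICA Kurtosis Objective Has Spurious Local Maxima Is NP-Hard Under the One-Bit-Matching Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For whitened square mixtures, the one-bit-matching theory of independent component analysis (ICA) studies a simplified objective function, a weighted sum of the fourth powers of the entries of an orthogonal matrix. Ma, Chen and Amari proved that every permutation matching the kurtosis signs of the models to those of the sources is a local maximum. We ask when these are the only local maxima. We prove that, for rational weights satisfying the one-bit-matching condition, this question is NP-hard, even with a fixed number of super-Gaussian sources. The hardness is of the weak type, and the weights in our instances span an exponential range. We also prove, without any complexity assumption, that the answer can change exponentially many times when only the sub-Gaussian model weights are multiplied by a common factor. Consequently, any exact criterion made of polynomial inequalities in the weights has exponential total degree.

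## 1 Introduction

Independent component analysis (ICA) recovers independent non-Gaussian sources $\mathbf s\in\mathbb R^n$ from a mixture $\mathbf x=\mathbf{As}$ by adapting a matrix $\mathbf W$ until the components of $\mathbf y=\mathbf{Wx}$ are independent [1]. In the likelihood and mutual information approaches, each output is assigned a model density. Xu, Cheung & Amari [2] conjectured that one bit of each model is enough: separation should succeed whenever the kurtosis signs of the models can be paired with those of the sources.

For whitened signals and models of zero skewness, Liu, Chiu & Xu [3] simplified the criterion to

$$J(R)=\sum_{i=1}^n\sum_{j=1}^n k_i\nu_j r_{ij}^4,\qquad R=\mathbf{WA},\quad R^TR=I. \tag{1}$$

Here $\nu_j$ is the kurtosis of the $j$th source, and $k_i$ has the sign of the kurtosis of the $i$th model. They proved the conjecture for the global maxima of $J$. Ma, Liu & Xu [4] proved it for all local maxima when $n=2$. For general $n$ and $p$ super-Gaussian sources, Ma, Chen & Amari [5] showed that all $p!(n-p)!$ sign-matching permutations are local maxima, that is, stable feasible solutions.

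It remains to know whether there are *spurious* local maxima, meaning ones that are not signed permutation matrices. Xu [6] stated that there are none under one-bit matching. For equal weights this was conjectured by Zhai et al. [7] and proved by Boumal [8] and Jin [9]. The best possible completion of [5] would be a test that reads $k$ and $\nu$ and says whether the solutions found there are the only stable ones.

In this paper we show that no such test runs in polynomial time on rational weights written in binary, unless P = NP. We encode a subset sum problem in one-bit-matched weights, so that $J$ has a spurious local maximum exactly when the problem has a solution. In particular, the statement in [6] does not hold for (1) on the orthogonal group. The same construction gives an unconditional exponential lower bound on the degree of any polynomial criterion.

Testing whether a point is a local minimum of a general quartic polynomial is NP-hard [10], and so is deciding whether such a polynomial has a second-order point [11]. Those reductions do not apply to (1), which has only $2n$ parameters and whose global maximum is found by sorting.

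Section 2 sets up the optimality conditions and proves three lemmas. Section 3 contains two theorems and the lower bounds that follow from them. Section 4 concludes.

## 2 The Objective Function and Three Lemmas

The *one-bit-matching condition* means that the first $p$ entries of both $k$ and $\nu$ are positive and the others are negative. A *matched permutation* is a signed permutation matrix with $k_i\nu_j>0$ at each nonzero entry. Multiplying $k$ or $\nu$ by a positive constant does not change the local maxima, so the physical restriction $\nu_j\ge-2$ can be ignored.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Products and powers of vectors, such as $\nu\xi^3$, are taken entrywise.

We also need the objective (1) for rectangular matrices $F=(f_{ij})$ with $F^TF=I$. Put $u_{ij}=f_{ij}^2$, $w_{ij}=k_i\nu_ju_{ij}$, and

$$B=(w_{ij}f_{ij}),\qquad T=\tfrac12(F^TB+B^TF),\qquad Q(\Delta)=3\sum_{i,j}w_{ij}\Delta_{ij}^2-\operatorname{tr}(\Delta T\Delta^T). \tag{2}$$

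The Lagrange function with multiplier matrix $2T$ has gradient $4(B-FT)$ and Hessian form $4Q$. A matrix $\Delta$ is *tangent* if $F^T\Delta$ is skew-symmetric. We call $F$ an *$\varepsilon$-candidate* if

$$\|B-FT\|_F\le\varepsilon\quad\text{and}\quad Q(\Delta)\le\varepsilon\|\Delta\|_F^2\ \text{ for all tangent }\Delta.$$

A *candidate* is a $0$-candidate. Every local maximum is a candidate, and the diagonal blocks of a block-diagonal candidate are candidates. We write $F_1$ for the upper square block of $F$ and $F_2$ for the remaining rows, and split $B$ in the same way.

The first lemma is Jin's argument [9] with weights inserted.

**Lemma 1.** *A candidate satisfies, for all $i,j$,*

$$3w_{ij}(1-u_{ij})^2+(3u_{ij}-1)\Big(\sum_{l\ne j}w_{il}u_{il}+\sum_{a\ne i}w_{aj}u_{aj}\Big)+3\sum_{a\ne i,\,l\ne j}w_{al}u_{aj}u_{il}\le0. \tag{3}$$

*If it is square and all weights $k_i\nu_j$ are positive, it is a signed permutation matrix.*

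**Proof:** The matrix $\Delta=e_ie_j^T-Fe_je_i^TF$ is tangent. By $B=FT$, the bracket in (3) equals $\operatorname{tr}(\Delta T\Delta^T)$, and expanding (2) shows that the left side of (3) is $Q(\Delta)$.

For the second claim, suppose some entries have $0<u_{ij}<1$, and choose among them one with the largest $w_{ij}$. If $u_{ij}\ge1/3$, the left side of (3) is positive. Otherwise the bracket is at most $2w_{ij}(1-u_{ij})$, so the left side is at least $w_{ij}(1-u_{ij})(1+3u_{ij})>0$. Both cases contradict (3). ∎

**Lemma 2.** *Let $R=(F\ H)$ be an $n\times n$ candidate, and suppose that the weights in the columns of $H$ have modulus at most $\kappa$.*

*(a) $F$ is a $7\kappa\sqrt n$-candidate.*

*(b) If the least singular value of $B_1$ exceeds $2\kappa+\max|w_{ij}|$, the maximum being over the entries of $F_2$, then $R$ is block diagonal with first block $F_1$.*

**Proof:** Let $B'$ be the analogue of $B$ for $H$. Then $\|B'\|_F\le\kappa\sqrt n$, and stationarity gives $H^TB=B'^TF$.

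(a) We have $B-FT=HB'^TF$, and the multiplier matrix of $R$ is within $2\kappa\sqrt n$ of $T\oplus0$. A tangent $\Delta$ extends to the tangent matrix $(\Delta,\,-F\Delta^TH)$ at $R$, whose squared norm is at most $2\|\Delta\|_F^2$. Hence $Q(\Delta)\le(3\kappa+4\kappa\sqrt n)\|\Delta\|_F^2$.

(b) Split the rows of $H$ and $B'$ like those of $F$. Then

$$H_1^TB_1=B_1'^TF_1+B_2'^TF_2-H_2^TB_2.$$

Also $\|H_1\|_F=\|F_2\|_F$, and $\|B_2'\|\le\kappa$ because its absolute row and column sums are at most $\kappa$. The right side therefore has Frobenius norm at most $(2\kappa+\max|w_{ij}|)\|H_1\|_F$. This forces $H_1=0$ and $F_2=0$. ∎

The next lemma is a quantitative form of the deflation argument of Delfosse & Loubaton [12].

**Lemma 3.** *Let $n\ge2$, $\kappa\ge1$ and $1/2\le|k_i|\le\kappa$ for all $i$. Suppose that some $k_i\nu_1$ is positive and that $|\nu_1|\ge(10n\kappa)^4|\nu_j|$ for $j>1$. Then the first column of every $n\times n$ candidate is $\pm e_i$ for some $i$ with $k_i\nu_1>0$.*

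**Proof:** Scale so that $|\nu_1|=1$, and put $\beta_i=k_i\nu_1$. By Lemma 2(a), the first column $x$ is an $\eta$-candidate with $\eta=7\kappa\sqrt n\,(10n\kappa)^{-4}$. Its multiplier $T$ is a scalar. Each index $l$ is either *small*, meaning $x_l^2\le\eta$, or satisfies $|\beta_lx_l^2-T|\le\sqrt\eta$. Taking $i$ with the largest $|x_i|$, we get $|T|\ge1/(3n)$.

The unit tangent vector in the coordinate plane $(i,l)$ has

$$Q=3(\beta_i+\beta_l)\frac{x_i^2x_l^2}{x_i^2+x_l^2}-T.$$

This is at least $-T-6\kappa\eta$ if $l$ is small, and at least $2T-3\sqrt\eta$ otherwise. If $T<0$, any $l$ with $\beta_l>0$ is small and gives $Q>\eta$. So $T>0$, and then every $l\ne i$ is small. Thus $\beta_ix_i^4>1/4$, and Lemma 2(b) applies. ∎

## 3 The Main Results

We first construct a problem of fixed size whose spurious maxima exist only in an arbitrarily narrow window of one weight. We then arrange that this weight is determined by a subset sum.

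Let $N$ be large and $p=N+1$. Consider $(p+m)\times p$ matrices $F$ with the weights

$$\begin{aligned}
&k_1=1-174/N,\quad k_2=\dots=k_N=1,\quad k_p=1000c,\quad k_{p+a}=-1/\pi_a\ \ (1\le a\le m),\\
&\nu_1=\dots=\nu_N=1,\quad \nu_p=1/1000.
\end{aligned} \tag{4}$$

Here $\pi_a>0$, $\sum_a\pi_a=1/M$, $M=N^2/\omega$, $900\le\omega\le1000$ and $1\le c\le1+1000/N$. Write row $p+a$ of $F$ as $\sqrt{\pi_a}\,\xi_a^T$. An $\varepsilon$-candidate satisfies

$$|T\xi_a+\nu\xi_a^3|\le\varepsilon/\sqrt{\pi_a}. \tag{5}$$

Until the end of the proof of Theorem 1, the constants in $O(\cdot)$ are absolute.

**Lemma 4.** *For large $N$, every $\varepsilon$-candidate with $\varepsilon^2\le\min_a\pi_a$ has $\|T\|=O(1)$ and $\|F_2\|_F^2=O(1/N)$. If the least eigenvalue of $T$ is $-\sigma<0$ and $\sigma\ge8\varepsilon$, all its other eigenvalues are at least $\sigma/4$.*

**Proof:** Let $-\sigma$ be the least eigenvalue, $v$ a unit eigenvector for it, and $s=\max(1,\sigma)$. By (5), $\sum_j\nu_j\xi_{aj}^4\le s|\xi_a|^2+|\xi_a|$. Hence $|\xi_a|^2=O(Ns)$ and $\|F_2\|_F^2=O(s/N)$, and $|w_{ij}|=O(\sqrt N s)$ on $F_2$. Moreover $\|B_1\|=O(1)$ by its row and column sums, so $\|F_1T\|=O(1)$.

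Suppose $\|F_2\|_F^2>1/2$. Then $s=\sigma$ is at least of order $N$, and $F_1$ has a singular value $O(1/s)$. Take a unit vector $x$ supported on the first $p$ coordinates with $|F^Tx|=O(1/s)$. The tangent matrix $(I-FF^T)xv^T$ has $Q\ge s-O(\sqrt N/s)>1$, a contradiction. So $\frac12I\preceq F_1^TF_1\preceq I$. It follows that $\|T\|=O(1)$, and hence $\|F_2\|_F^2=O(1/N)$.

Let $x_1,x_2$ be orthonormal eigenvectors for the two least eigenvalues of $F_1TF_1^T$. The tangent matrix with upper block $(x_1x_2^T-x_2x_1^T)F_1$ and lower block zero shows that these eigenvalues have sum at least $-2\varepsilon$. By the min-max principle, they equal the two least eigenvalues of $T$ multiplied by factors in $[1/2,1]$. The last claim follows. ∎

Let $\mathcal P(M,c)$ denote the problem (4) with $m=1$, and write $F_2=\rho^T$. A point is *trivial* if $\rho=0$ and $F_1$ is a signed permutation matrix.

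**Theorem 1.** *There are integers $N$ and $L\ge2$, and real algebraic numbers $M_0,c_0$ interior to the above ranges, with the following properties.*

*(a) If $0<|M-M_0|\le1/L$, every candidate of $\mathcal P(M,c_0)$ is trivial.*

*(b) Let $0<t\le1/L$, $t^3\le M_0-M\le2t^3$ and $t\le c-c_0\le2t$. Then $\mathcal P(M,c)$ has a stationary point at which*

$$Q(\Delta)\le-t^L\|\Delta\|_F^2\ \text{ for all tangent }\Delta,\qquad T+3M\operatorname{diag}(\nu\rho^2)\succeq\tfrac12I.$$

*Its block $F_1$ is at Frobenius distance at least $3/2$ from every matrix with entries in $\{0,\pm1\}$.*

**Proof:** We shall show that the nontrivial candidates are close to a reflection whose axis is spread over the first $N$ coordinates. Index $1$ destroys them when $M$ is too large, and index $p$ does so when $M$ is too small. We then choose $c_0$ so that the two thresholds meet.

By Lemma 1, a candidate with $\rho=0$ is trivial. So let $F$ be a candidate with $\rho\ne0$. The last row of $B$ is $b^T$, where $b=-M\nu\rho^3=T\rho$. By Lemma 4,

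$$0<M\sum_j\nu_j\rho_j^4=-\rho^TT\rho=O(1/N).$$

Thus $T$ has exactly one negative eigenvalue $-\sigma$, with unit eigenvector $v$, and its other eigenvalues are at least $\sigma/4$. In particular $T=(B^TB)^{1/2}(I-2vv^T)$.

*Step 1: $F_1$ is close to a reflection.* For $i,j\le p$, let $s_{ij}\ge0$ be the sum of $wu$ over the other entries of $F_1$ in row $i$ and column $j$. From (3),

$$3w_{ij}(1-u_{ij})^2+(3u_{ij}-1)s_{ij}\le e_{ij}:=2M\nu_j\rho_j^4+3M\rho_j^2\sum_{l\ne j}\rho_l^2u_{il}. \tag{6}$$

Since $e_{ij}\le4M(\rho_j^4+\sum_l\rho_l^4u_{il})$, both $\max e_{ij}$ and $\sum u_{ij}e_{ij}$ are $O(1/N)$.

The weights on $F_1$ lie between positive absolute constants. So there is an absolute $\eta>0$ such that (6) gives $(1-u_{ij})^2=O(e_{ij})$ whenever $u_{ij}\ge1/3-\eta$. Call these entries *large*. They are $1-o(1)$ in modulus, lie in distinct rows and columns, and satisfy $\sum(1-u_{ij})^2=O(1/N)$. The other entries in their rows and columns therefore have $\sum u_{ij}^2=O(1/N)$.

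Let $\mathcal U$ be the square submatrix of $F_1$ formed by the remaining rows and columns. Multiply (6) by $u_{ij}$ and sum over $\mathcal U$. The coefficient of $w_{al}u_{al}$ is at least

$$3(1-u_{al})^2-2(1-u_{al})\ge2\eta$$

inside $\mathcal U$, and at least $-1$ outside it. Large entries do not occur in the sum. Hence $\sum_{\mathcal U}u_{ij}^2=O(1/N)$. Thus $B_1=D+E$, where $D$ contains the large entries and $\|E\|_F=o(1)$.

The matrix $B_1F_1^T=F_1TF_1^T$ is symmetric. For a row $i$ of $\mathcal U$ we have $e_i^TD=0$, and therefore $|e_i^TF_1D^T|=o(1)$. So this row has squared norm $1-o(1)$ inside $\mathcal U$. If $\mathcal U$ were nonempty, the Cauchy–Schwarz inequality would give $\sum_{\mathcal U}u_{ij}^2\ge1-o(1)$. Hence $\mathcal U$ is empty.

Reorder the rows and change their signs to make $D$ positive and diagonal. In operator norm, $(B^TB)^{1/2}=D+o(1)$, and so

$$F_1=B_1T^{-1}=I-2vv^T+o(1).$$

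The diagonal entries give $\max|v_i|=o(1)$. All but at most two of the $D_{ii}$ are $1+o(1)$, and $|(D-\sigma I)v|=o(1)$. Thus $\sigma=1+o(1)$, and every $D_{ii}$ is at least $1/5$.

This forces the original row $p$ to be paired with column $p$. The other columns have equal weights, so we may reorder them instead of the rows. Then $k_i\nu_i=1+\delta_i/N$, where $\delta_1=-174$, $\delta_2=\dots=\delta_N=0$ and $0\le\delta_p\le1000$.

*Step 2: uniform bounds.* From $b=B^TF\rho$ we get $(1-|\rho|^2)b=B_1^TF_1\rho$. The $j$th component of the right side is $D_{jj}f_{jj}\rho_j$, plus terms of total modulus at most $(1+o(1))\sqrt{1-u_{jj}}\,|\rho|$. Since $b_j\rho_j\le0$,

$$|\rho_j|+|b_j|\le(1+o(1))\sqrt{1-u_{jj}}\,|\rho|. \tag{7}$$

Put $Y=\sqrt M\rho$. Inequality (6) gives

$$3w_{jj}(1-u_{jj})^2\le2M\nu_j\rho_j^4+3\rho_j^2(1-u_{jj})\max_lY_l^2. \tag{8}$$

Let $g=\max_jN(1-u_{jj})\le N$. By (7), $Y_l^6=O(g)$ for all $l$. At the maximizing index, (8) then gives $g^2=O(g^{2/3})$. So $g$ and all $Y_l$ are $O(1)$.

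Consequently $B_1$ and $B^TB$ are $I+O(1/N)$, and $F_1=I-2vv^T+O(1/N)$, in operator norm. It follows that all components of

$$X=N(F_1-I),\qquad V=\sqrt N\,v,\qquad Y,\qquad \lambda=N(\sigma^2-1)/2$$

are $O(1)$.

*Step 3: the stationarity equations.* Our candidate solves

$$F=B(B^TB)^{-1/2}(I-2vv^T),\qquad B^TBv=\sigma^2v,\qquad v^Tv=1. \tag{9}$$

Conversely, a real solution of (9) has $F^TF=I$ and is stationary. For bounded $X,V,Y,\lambda,\omega$, put $d_i=\delta_i+3X_{ii}$. Then $b=-\sqrt\omega\,\nu Y^3/N$ and

$$B^TB=I+\tfrac2N\operatorname{diag}(d)+bb^T+E', \tag{10}$$

where $E'$ has absolute row sums $O(N^{-2})$. The binomial series shows that $B_1(B^TB)^{-1/2}-I$ has entries $O(N^{-2})$. With $\theta=\frac1N\sum\nu_iY_i^3V_i$, system (9) therefore becomes

$$\begin{aligned}
X_{ij}+2V_iV_j&=O(1/N),\\
Y_i+\nu_iY_i^3-2\theta V_i&=O(1/N),\\
(\delta_i+3X_{ii}-\lambda)V_i+\tfrac12\omega\theta\nu_iY_i^3&=O(1/N),\\
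\tfrac1N\textstyle\sum_iV_i^2&=1.
\end{aligned} \tag{11}$$

The remainders are holomorphic in $(X,V,Y,\lambda,\omega)$. Their bounds are uniform on complex sets that are bounded in the maximum norm. By Cauchy's estimate, their derivatives are also $O(1/N)$ in that norm.

*Step 4: the Hessian.* Consider any real bounded solution of (11). Let $h$ be the unit vector orthogonal to the columns of $F$ with last coordinate $\sqrt{1-|\rho|^2}$. Every tangent matrix can be written as

$$\Delta=F(V\phi^T-\phi V^T+\Gamma)+h\zeta^T,\qquad \phi\perp V,\quad \Gamma^T=-\Gamma,\quad \Gamma V=0.$$

Normalize so that $|\phi|^2+|\zeta|^2+\|\Gamma\|_F^2=1$. Since $T=(B^TB)^{1/2}$ on $v^\perp$, (10) gives

$$\begin{aligned}
\operatorname{tr}(\Delta T\Delta^T)&=N\phi^T(T-\sigma I)\phi+\operatorname{tr}(\Gamma T\Gamma^T)+\zeta^TT\zeta\\
&=\sum_i(d_i-\lambda)\phi_i^2+\frac{\omega}{2N}(\phi\cdot\nu Y^3)^2+\|\Gamma\|_F^2+|\zeta|^2-2(v\cdot\zeta)^2+O(1/N).
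\end{aligned}$$

The off-diagonal entries of $F_1$ contribute $O(N^{-2})\|\Delta\|_F^2=O(1/N)$ to $\sum w_{ij}\Delta_{ij}^2$. By (11), $\rho\cdot V=\sqrt\omega\,\theta+O(1/N)$. Up to errors $O(N^{-1/2})$ in Euclidean norm, the diagonal of $\Delta$ is $-2V\phi$, and its last row is $\sqrt\omega\,\theta\phi+\zeta-(\rho\cdot\phi)V$. Hence

$$Q(\Delta)=\sum_iq_i(\phi_i,\zeta_i)+2(v\cdot\zeta)^2-\|\Gamma\|_F^2+O\Big(\frac{1+|\phi\cdot Y|+|\phi\cdot\nu Y^3|}{\sqrt N}\Big), \tag{12}$$

where

$$q_i(\alpha,\beta)=(\lambda-\delta_i+18V_i^2)\alpha^2-\beta^2-3\nu_iY_i^2(\sqrt\omega\,\theta\alpha+\beta)^2.$$

Taking $\phi=\alpha(e_i-v_iv)$, $\zeta=\beta e_i$ and $\Gamma=0$ shows that

$$Q=q_i(\alpha,\beta)+O(N^{-1/2})(\alpha^2+\beta^2). \tag{13}$$

*Step 5: the limiting profile.* Take any sequence of nontrivial candidates with $N\to\infty$ and $\omega\to960$. Changing the signs of rows and columns, assume $V_i\ge0$ and $\theta\ge0$. Pass to a subsequence on which $\theta$ and $\lambda$ converge.

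Let $(V_*,Y_*,\delta)$ be a limit point of $(V_i,Y_i,\delta_i)$ with $i\le N$, and put $y=Y_*^2$. By (11) and (13), the limits satisfy

$$Y_*(1+y)=2\theta V_*,\qquad(\delta-\lambda-6V_*^2)V_*+\tfrac12\omega\theta Y_*^3=0,$$

$$\max_\beta q(1,\beta)=\lambda-\delta+18V_*^2-\frac{3\omega\theta^2y}{1+3y}\le0,$$

where $q$ is the limit of $q_i$. If $\theta=0$, these relations force every $V_*$ to vanish, contradicting the last line of (11). So $\theta>0$. Define the strictly concave function

$$\chi(y)=\frac{\omega\theta^2y}{1+y}-\frac{3y(1+y)^2}{2\theta^2}\qquad(y\ge0).$$

If $y=0$, the inequality says $\lambda\le\delta$. If $y>0$, the two equations give

$$\chi(y)=\lambda-\delta,\qquad\max_\beta q(1,\beta)=-\frac{2y(1+y)}{1+3y}\chi'(y). \tag{14}$$

Then $\chi'(y)\ge0$, and hence $\lambda>\delta$. In either case $\lambda-\delta$ determines $y$ uniquely.

So $(V_i,Y_i)$ has a common uniform limit for $2\le i\le N$. The normalization gives $V_*=1$ and $\theta=Y_*^3$. Hence $Y_*=\theta=1$ and $\lambda=\chi(1)=474$. For $i=1$ we need $\chi(y)=648$. Since $\chi(3)=648$ and $\chi'(3)=0$, we obtain $y=3$.

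For $i=p$, insert (7) in (8) and use $M|\rho|^4\to960$. This gives

$$(3-1.92-o(1))(1-u_{pp})^2\le0,$$

so $u_{pp}=1$ exactly for large $N$. Deleting row and column $p$ leaves a candidate of a *reduced problem*. This problem does not involve $c$, and Steps 3 and 4 apply to it as well.

When $u_{pp}=1$, the remaining tangent directions are $F(xe_p^T-e_px^T)+\beta he_p^T$ with $x\perp e_p$. They are $Q$-orthogonal to those of the reduced problem, and on them

$$Q=-x^T(T+cI)x-c\beta^2. \tag{15}$$

Thus a candidate must have $\sigma\le c$.

*Step 6: a single arc of solutions.* In (11) for the reduced problem, omit the remainders and take the averages over $2\le i\le N$. This changes the system by $O(1/N)$. The resulting system has the solutions

$$V_i=Y_i=1\ (i\ge2),\quad Y_1=\sqrt y,\quad V_1=\tfrac12\sqrt y\,(1+y),\quad X=-2VV^T,\quad\lambda=\tfrac12\omega-6,$$

$$\omega=\omega_\infty(y):=\frac{(1+y)\,(3y(1+y)^2+336)}{y-1}.$$

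With $z=y-1$, we have $\omega_\infty=696/z+396+54z+21z^2+3z^3$. So $\omega_\infty''>0$ for $y>1$, $\omega_\infty'(3)=0$ and $\omega_\infty(3)=960$. Let $\Pi$ be the solution at $y=3$. It is the limit found in Step 5.

Regard $Y_1$ as a parameter and $\omega$ as an unknown, and linearize at $\Pi$. The first line of (11) eliminates $dX$. On the mean-zero parts of $(dV_i,dY_i)_{i\ge2}$, the linearization acts coordinatewise by the invertible matrix

$$\begin{pmatrix}-2&4\\-492&1440\end{pmatrix}.$$

The remaining homogeneous equations give successively $\overline{dV}=0$, $\overline{dY}=0$, $d\lambda=d\omega/2$, $dV_1=0$ and $(Y_1^3-V_1)\,d\omega=0$, where the bars denote means. Since $Y_1^3-V_1=\sqrt3$, the linearization is invertible, and its inverse is bounded in the maximum norm uniformly in $N$.

The contraction principle now gives small rational constants $\eta_1,\eta_2>0$ with the following property. For large $N$ and complex $|y-3|\le2\eta_1$, the exact system has a unique solution within $\eta_2$ of $\Pi$ with $Y_1=\sqrt y$. It is holomorphic in $y$, real for real $y$, and within $O(1/N)$ of the solution displayed above. Write $\omega_N(y)$ and $\sigma_N(y)$ for its values of $\omega$ and $\sigma$. On $[3-\eta_1,3+\eta_1]$ we have $\omega_N''>0$, and the unique critical point $y_N$ of $\omega_N$ tends to $3$.

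We claim that on this arc $Q$ is negative definite for $y<y_N$ and has a positive direction for $y>y_N$.

Suppose first that $Q$ has a kernel vector at some $y$. Along a curve with this velocity and with $M$ fixed, $B-FT$ vanishes to first order. The negative eigenvalue of $T$ is simple, so (9) also holds to first order. The resulting variation must be tangent to the arc, and it has $d\omega=0$. Hence $y=y_N$. It therefore suffices to check the claim at $y=3\pm\eta_1$.

At these points $|Y-V|$ and $|Y^3-V|$ are $O(1)$, so the error in (12) is $O(N^{-1/2})$. Differentiating the identity $\chi(y)=\omega/2+168$ along $\omega=\omega_\infty(y)$ shows that $\chi'(y)$ and $\omega_\infty'(y)$ have opposite signs. By (14), the limit of $q_1$ is indefinite at $3+\eta_1$ and negative definite at $3-\eta_1$. By (13), this settles the right endpoint.

At the left endpoint, the common limit of $q_i$ for $i\ge2$ is negative definite, because $\chi'(1)=\omega/4-12>0$. Split $(\phi_i)_{i\ge2}$ and $(\zeta_i)_{i\ge2}$ into constant and mean-zero parts. The constant part of $\phi$ has norm $O(N^{-1/2})$, since $\phi\perp V$. If that of $\zeta$ has norm $\beta$, it contributes $-4\beta^2+2\beta^2+O(N^{-1/2})$ to (12). Thus $Q$ is negative definite, and the claim is proved.

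*Step 7: closing the window.* By Step 5 there is a constant $\eta_3>0$ such that, for large $N$ and $|\omega-960|\le\eta_3$, every nontrivial candidate reduces to a point of the arc, up to the symmetries used above. By Step 6 and (15), this point satisfies

$$3-\eta_1\le y\le y_N,\qquad \sigma_N(y)\le c.$$

Let $c_0$ be the minimum of $\sigma_N$ on $[3-\eta_1,y_N]$. The function $N(\sigma_N^2-1)/2$ converges uniformly to $\omega_\infty/2-6$. So $\sigma_N$ is analytic and nonconstant, its minimizers are finite in number and tend to $3$, and $c_0=1+(474+o(1))/N$.

Fix a large $N$ and a minimizer $y_0$, and put $M_0=N^2/\omega_N(y_0)$. The arc is semialgebraic over the real algebraic numbers, so $M_0$ and $c_0$ are algebraic. When $c=c_0$, only finitely many $M$ near $M_0$ admit a nontrivial candidate. This proves (a).

For (b), take the point $y<y_0$ of the arc with $N^2/\omega_N(y)=M$. Since $\omega_N''>0$ and $y_0\le y_N$, the distance $y_0-y$ lies between constant multiples of $t^3$ and $t^{3/2}$. Hence $c-\sigma_N(y)\ge t/2$ for small $t$.

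The determinant of the reduced Hessian is analytic in $y$ and not identically zero. Its eigenvalues are therefore at most $-t^L$ for a suitable $L$, and (15) handles the remaining directions. The last two assertions follow from $T=I-2vv^T+O(1/N)$, $Y_i^2\ge0.9$ for $i\le N$, $v_p=0$, and the first line of (11). ∎

**Remark 1.** Part (a) excludes all nontrivial second-order points, and not merely local maxima. This is what allows it to survive the perturbations in the next proof.

From now on $N$ and $p=N+1$ are fixed, and constants may depend on them.

**Theorem 2.** *There is a polynomial-time algorithm with the following property. Given positive integers $z_1,\dots,z_{2m}$ with sum $Z$, it returns a rational $\gamma>0$ and vectors $k,\nu\in\mathbb Q^n$, $n=p+2m$, that satisfy the one-bit-matching condition with $p$ super-Gaussian sources. Let $J_x$ be the objective (1) after the negative $k_i$ have been multiplied by $1+\gamma x$. For every integer $0\le x\le Z$:*

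*(i) If some $m$ of the $z_a$ sum to $x$, then $J_x$ has a local maximum at Frobenius distance at least $1$ from every signed permutation matrix.*

*(ii) Otherwise, every candidate of $J_x$ is a matched permutation.*

**Proof:** Let $G$ be a sufficiently large integer constant, on which no constant in $O(\cdot)$ will depend. Put $\gamma=1/(GZ)$ and $t=\gamma^G$. Choose rational $M$ and $c$ as in Theorem 1(b). This takes polynomial time because $M_0$ and $c_0$ are fixed algebraic numbers.

The positive entries of $k$ and $\nu$ are those in (4). The negative entries are

$$k_{p+a}=-\frac{M}{1/m+\gamma z_a}\quad(1\le a\le2m),\qquad \nu_{p+j}=-t^{3L+7},\quad\nu_{p+m+j}=-t^{-j}\quad(1\le j\le m).$$

All have polynomial bit length. Call the last $m$ columns *strong* and the preceding $m$ columns *weak*.

In $J_x$, row $p+a$ has weight $-1/\pi_a$, where

$$\pi_a=\frac{1/m+\gamma z_a}{M(1+\gamma x)}\ge\frac1{2mM}.$$

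For a set $\mathcal I$ of $m$ indices, put

$$M_{\mathcal I}=\Big(\sum_{a\in\mathcal I}\pi_a\Big)^{-1}=M\,\frac{1+\gamma x}{1+\gamma\sum_{a\in\mathcal I}z_a}.$$

If $\sum_{\mathcal I}z_a=x$, then $M_{\mathcal I}=M$. Otherwise $\gamma\le|M_{\mathcal I}-M_0|\le1/L$.

Let $S:\mathbb R^{p+1}\to\mathbb R^{p+m}$ be the isometry that fixes the first $p$ basis vectors and sends the last one to $(\sqrt{M_{\mathcal I}\pi_a})_{a\in\mathcal I}$.

*Proof of (i).* Choose $\mathcal I$ with sum $x$, and let $\hat F$ be the point given by Theorem 1(b). Then $F_0=S\hat F$ is stationary for the problem (4) whose negative rows are indexed by $\mathcal I$. It has the same $T$, and $w_{p+a,j}=-M\nu_j\rho_j^2$ for every $a\in\mathcal I$.

A tangent matrix splits as $\Delta=S\hat\Delta+\Delta'$, with $\hat\Delta$ tangent at $\hat F$ and $S^T\Delta'=0$. Writing $\hat Q$ for the form at $\hat F$, we get

$$Q(\Delta)=\hat Q(\hat\Delta)-\operatorname{tr}\big(\Delta'(T+3M\operatorname{diag}(\nu\rho^2))\Delta'^T\big)\le-t^L\|\Delta\|_F^2.$$

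Let $F^TF=I$ and $\|F-F_0\|_F=r:=t^{L+1}$. Then $F-F_0$ is within $O(r^2)$ of a tangent matrix. Expanding the Lagrange function gives

$$J(F)-J(F_0)\le-2t^Lr^2+O(mr^3)\le-t^{3L+2}.$$

Now include the weak columns, whose contribution to $J$ is $O(m^2t^{3L+7})$. Maximize over the compact set of orthogonal matrices $(F\ H)$ with $\|F-F_0\|_F\le r$. The maximum is attained where the inequality is strict, so it is a local maximum $R'$.

Finally, pair the strong columns with the negative rows outside $\mathcal I$. After reordering, this gives $R=R'\oplus I_m$, and $I_m$ is a local maximum of its block by [5, Theorem 1]. Every nearby orthogonal matrix has the form $R_1e^\Omega$, where $R_1$ is block diagonal and $\Omega$ is skew-symmetric with zero diagonal blocks. We have

$$J_x(R_1e^\Omega)=J_x(R_1)-2\operatorname{tr}(\Omega T(R_1)\Omega^T)+o(\|\Omega\|_F^2).$$

The first block of $T(R_1)$ has norm $O(m)$, while the second is at least $I/(2t)$. So $R$ is a local maximum. Its upper left $p\times p$ block is within $r$ of $\hat F_1$, which gives the distance bound.

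*Proof of (ii).* Let $R$ be a candidate. Apply Lemma 3 to the strong columns in decreasing order of strength, deleting a row and a column each time. Each strong column is a signed coordinate vector on a negative row. Let $\mathcal I$ index the remaining negative rows. What is left is a candidate $(F\ H)$, where $H$ consists of the weak columns.

By Lemma 2(a), $F$ is an $\varepsilon$-candidate of (4) with $\varepsilon/\sqrt{\pi_a}\le t^5$ for all $a\in\mathcal I$. Lemma 4 and (5) show that $T$ and all $\xi_a$ are $O(1)$. We claim that there is a vector $\xi$ with

$$\xi_a=\pm\xi+O(t)\qquad(a\in\mathcal I). \tag{16}$$

If $T\succeq-t^2I$, then (5) gives $\sum_j\nu_j\xi_{aj}^4\le t^2|\xi_a|^2+t^5|\xi_a|$, and we may take $\xi=0$.

Otherwise $T$ has an eigenvalue $-\sigma<-t^2$, with unit eigenvector $v$, and its other eigenvalues are at least $t^2/4$. The tangent matrix $(I-FF^T)e_{p+a}v^T$ has $Q\ge\sigma-O(|\xi_a|^2)$. Hence $|\xi_a|$ is at least a constant multiple of $t$.

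Put $T_a=T+\operatorname{diag}(\nu\xi_a^2)$. By (5), its least eigenvalue is $O(t^4)$ in modulus, and its other eigenvalues are at least $t^2/4$. For $a,a'\in\mathcal I$,

$$\xi_{a'}^TT_a\xi_{a'}+\xi_a^TT_{a'}\xi_a+\sum_j\nu_j(\xi_{aj}^2-\xi_{a'j}^2)^2=\xi_a^TT_a\xi_a+\xi_{a'}^TT_{a'}\xi_{a'}=O(t^5).$$

Each of the three terms on the left is at least $-O(t^4)$, so each is $O(t^4)$. Therefore $\xi_a$ and $\xi_{a'}$ both lie within $O(t)$ of the lowest eigenline of $T_a$, and their lengths differ by $O(t)$. This proves (16).

Change row signs so that all signs in (16) are positive. The matrix obtained by appending the row $\xi^T/\sqrt{M_{\mathcal I}}$ to $F_1$ is within $O(t)$ of a matrix $\hat F$ with orthonormal columns. Mark the quantities (2) at $\hat F$ in $\mathcal P(M_{\mathcal I},c)$ by hats. By (16), in Frobenius norm,

$$F=S\hat F+O(t),\qquad B=S\hat B+O(t),\qquad T=\hat T+O(t).$$

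The corresponding numbers $w_{ij}$ also differ by $O(t)$. If $\hat\Delta$ is a unit tangent matrix at $\hat F$, then $S\hat\Delta$ is within $O(t)$ of a tangent matrix at $F$, and $Q(S\hat\Delta)=\hat Q(\hat\Delta)+O(t)$. Since $c-c_0\le2t$, it follows that $\hat F$ is an $O(t)$-candidate of $\mathcal P(M_{\mathcal I},c_0)$.

We now use the Łojasiewicz inequality [13, Corollary 2.6.7]. It states that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^{L'}=O(|f|)$ for some integer $L'$.

Apply it to the pairs $(\hat F,M')$ with $|M'-M_0|\le1/L$. Let $f$ be the least $\varepsilon\ge0$ for which $\hat F$ is an $\varepsilon$-candidate of $\mathcal P(M',c_0)$. Let $g=|M'-M_0|\,d(\hat F)$, where $d$ is the distance to the trivial points. The hypothesis holds by Theorem 1(a), and $L'$ is a constant because this problem has fixed size. We obtain

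$$(\gamma\,d(\hat F))^{L'}=O(t)=O(\gamma^G),$$

so $d(\hat F)=O(\gamma)$ once $G\ge2L'$.

The least singular value of $B_1$ is now bounded below by a positive constant. On $F_2$ we have $|w_{ij}|=O(\gamma^2)$, and the weights of the weak columns are $O(mt^{3L+7})$. By Lemma 2(b), $(F\ H)$ is block diagonal. Both blocks have positive weights, so they are signed permutation matrices by Lemma 1. Hence $R$ is a matched permutation. ∎

**Corollary.** *Consider weights satisfying the one-bit-matching condition, with the above fixed number $p$ of super-Gaussian sources.*

*(a) For rational weights written in binary, deciding whether $J$ has a spurious local maximum is NP-hard.*

*(b) For $n=p+2m$, there is a line segment of weights, along which only the common scale of the negative $k_i$ varies, that meets the set of weights with spurious local maxima in at least $\binom{2m}{m}$ components.*

*(c) For $n=p+2m$, suppose that the signs of finitely many polynomials in $(k,\nu)$ determine whether $J$ has a spurious local maximum. Then their degrees sum to at least $\binom{2m}{m}\ge2^{n-p}/(n+1)$.*

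**Proof:** Deciding whether some $m$ of $2m$ positive integers add up to half of their total is NP-complete [14, problem SP12]. Theorem 2 with $x=Z/2$ gives (a).

For (b), take $z_a=2^a$. The $\binom{2m}{m}$ sums of $m$ terms are distinct and even. Thus $J_x$ has a spurious local maximum at each of these sums, and none at any odd $x$ in $[0,Z]$.

For (c), restrict the polynomials to this line. For each such sum $x$, one of them has different signs at $x-1$ and $x$. It is therefore not identically zero and has a root in $[x-1,x]$. These intervals are disjoint, which gives the bound. ∎

**Remark 2.** Mixed signs are necessary, since Lemma 1 excludes spurious local maxima when all kurtoses have one sign. Replacing $(k,\nu)$ by $(-k,-\nu)$ gives the same results with a fixed number of sub-Gaussian sources. Transposing $R$ exchanges $k$ and $\nu$. Hence (a) also holds when the source kurtoses are within a factor $O(n)$ of one another in modulus and the exponential range lies in the model weights.

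## 4 Conclusion

Under the one-bit-matching condition, the stable feasible solutions identified in [5] exist for all magnitudes of the weights. Whether they are the only local maxima of the simplified objective function depends on those magnitudes in a way that encodes subset sum. No polynomial-time refinement of the condition is both necessary and sufficient unless P = NP. Unconditionally, no refinement by polynomial inequalities of subexponential total degree is both necessary and sufficient.

Our instances use exponentially fine precision, and we have not computed the constant $p$. The results do not exclude simple sufficient conditions, and they do not estimate how often a randomly started algorithm is trapped. We leave open whether the problem remains hard for polynomially bounded integer weights, or for the model weights $k_i=\pm1$.

## References

1. Comon, P.: Independent component analysis, a new concept? Signal Processing, 36 (1994) 287–314
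2. Xu, L., Cheung, C.C., Amari, S.: Further results on nonlinearity and separation capability of a linear mixture ICA method and learned LPM. Proc. I&ANN'98 (1998) 39–45
3. Liu, Z.Y., Chiu, K.C., Xu, L.: One-bit-matching conjecture for independent component analysis. Neural Computation, 16 (2004) 383–399
4. Ma, J., Liu, Z., Xu, L.: A further result on the ICA one-bit-matching conjecture. Neural Computation, 17 (2005) 331–334
5. Ma, J., Chen, Z., Amari, S.: Analysis of feasible solutions of the ICA problem under the one-bit-matching condition. Proc. ICA 2006, LNCS 3889 (2006) 838–845
6. Xu, L.: One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics. Neural Computation, 19 (2007) 546–569
7. Zhai, Y., Yang, Z., Liao, Z., Wright, J., Ma, Y.: Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. Journal of Machine Learning Research, 21(165) (2020) 1–68
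8. Boumal, N.: Maximizing the 4-norm over orthogonal matrices has a benign landscape. Race to the Bottom (blog), December 2024, modified July 2026
9. Jin, D.: Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431 (2026)
10. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Mathematical Programming, 39 (1987) 117–129
11. Ahmadi, A.A., Zhang, J.: Complexity aspects of local minima and related notions. arXiv:2008.06148 (2020)
12. Delfosse, N., Loubaton, P.: Adaptive blind separation of independent sources: a deflation approach. Signal Processing, 45 (1995) 59–83
13. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin, 1998
14. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman, San Francisco, 1979
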